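\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathbf{Rev}}
\newcommand{\Ls}{\widetilde{\Lambda}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Revenue Guarantee for\\ Robust Clearing Price Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who learns a reserve price from past bids can discourage manipulation by adding noise to those bids. Feng and Lahaie showed that, for clearing prices, Laplace noise of scale $1/\eps$ costs $O(1/\sqrt{\eps})$ in revenue. In this paper, we give a short proof of their theorem that compares losses instead of quantiles: the expected clearing loss is strongly convex, and the noise raises it by at most $1/(2\eps)$ per bidder. The proof uses no tail bound, no tuned parameter and no equation for the smoothed price. It yields a smaller constant under fewer assumptions. Finally, we give brief derivations of the accompanying revenue and incentive results.
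\end{abstract}

\section{Introduction}

Reserve prices in repeated auctions are often fit to historical bids, which gives bidders a reason to shade today in order to pay less tomorrow. \citet{FL21} study this problem for the clearing price of \citet{Shen19} and propose two \emph{robust clearing price} (RCP) mechanisms. The differentially private mechanism (DP-RCP) perturbs the fitted price. The smoothing mechanism (sRCP) perturbs the bids before the price is fit.

Their main theorem is the revenue guarantee for sRCP \citep[Theorem~4.2]{FL21}. With $n$ bidders, supply parameter $\lambda$ and noise $\mathtt{Lap}(0,1/\eps)$, it bounds the revenue lost to smoothing by
\begin{equation}\label{eq:FL}
(6L+8)\sqrt{\frac{\mu\max(n-\lambda,\lambda)}{\eps}}.
\end{equation}
Here $L$ is a Lipschitz constant for the distribution functions of the two highest values, and $\mu$ is one for the inverse of the aggregate bid distribution. The difficulty is that the smoothed price is defined only implicitly. The original proof derives a convolution equation for this price and truncates the noise at a confidence level $\delta$. It then inverts an upper and a lower estimate separately, chooses $\delta$ to balance two errors, and passes to revenue through a closed formula.

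\medskip\noindent\textbf{Our Contributions.}
We avoid all of these steps by using only one fact about the smoothed price: its smoothed loss is no larger than that of the clearing price. Since the two losses are uniformly close, the smoothed price nearly minimizes the original loss. The hypothesis on $\mu$ says that the original loss is strongly convex, so a near-minimizer is near the minimizer.

The result, Theorem~\ref{thm:main}, replaces~\eqref{eq:FL} by the smaller quantity $\max(L,1)\sqrt{\mu n/\eps}$. It needs neither the assumption on the second-highest value nor the side condition on $\lambda$ in the original statement. We take the hypothesis on $\mu$ to concern an inverse on the whole bid space. With only a one-sided inverse, the bound~\eqref{eq:FL} is false in general (Appendix~\ref{app:examples}). Proposition~\ref{prop:partial} shows that our method still gives it for all parameters at which the original proof makes sense.

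For completeness, Section~\ref{sec:rest} treats the other three theorems of \citet{FL21}, and corrects one formula. The proof of the main theorem does not depend on that section.

\medskip\noindent\textbf{Related Work.}
The clearing loss and the formula for its derivative are due to \citet{Shen19}, and the incentive metric is due to \citet{DLMZ20}. The mechanisms, and the plan of first bounding the change in price and then the change in revenue, are those of \citet{FL21}. We know of no other proof of their theorem.

Both of our tools are standard in optimization, and our contribution is to observe that they suffice here. Uniform closeness of a convex Lipschitz function to its noisy average is the starting point of randomized smoothing; see \citet{DBW12}. That quadratic growth turns a uniform error in the objective into a square-root error in the minimizer is classical; see \citet{AW93} and \citet{BS00}. We prove the few lines that we need.

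A clearing price is a quantile of the pooled bids, so sRCP is also related to convolution-smoothed quantile regression. \citet{FGH21} and \citet{HPTZ23} bound the smoothing bias in that setting, where local strong convexity plays a central role. They obtain faster rates under smoothness conditions on the density that are not assumed here. \citet{Lalanne22} add noise to the data in order to estimate quantiles privately.

\section{Preliminaries}\label{sec:prelim}

We work in the model of \citet{FL21}. There are $n$ bidders with independent values $v_i\sim D_i$ in $V=[0,1]$. The highest and second-highest values are $v^{(1)}$ and $v^{(2)}$, with $v^{(2)}=0$ if $n=1$. Their distribution functions are $D^{(1)}$ and $D^{(2)}$. We write $a_+=\max(a,0)$.

\subsection{Two-stage Model for Reserve Pricing}

In stage 1, bidder $i$ bids $b_i=\beta_i(v_i)$ for an increasing strategy $\beta_i:V\to V$, and the seller learns the distribution of bids. In stage 2, the seller runs a second price auction with an anonymous reserve, and bidding is truthful.

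\begin{definition}[Expected Revenue]
At reserve $x$, the stage-2 payment is $\pi(x)=\max(v^{(2)},x)\cdot\1\{v^{(1)}\ge x\}$, and $\rev(x)=\E[\pi(x)]$.
\end{definition}

\subsection{Robust Clearing Prices}

Fix $0\le\lambda\le n$. Let $z,z_1,\dots,z_n$ be noise variables with distribution function $F$, independent of the values. The expected clearing loss and its smoothed version are
\[
\Lambda(x)=\sum_{i=1}^n\E(b_i-x)_++\lambda x,
\qquad
\Ls(x)=\sum_{i=1}^n\E(b_i+z_i-x)_++\lambda x.
\]
The \emph{clearing price} $p=p^c_\lambda(\beta)$ minimizes $\Lambda$. The sRCP reserve $r=r^s_\lambda(\beta)$ minimizes $\Ls$. The DP-RCP reserve is $(p+z)_+$.

For revenue guarantees we may minimize over $V$, and we do so. Indeed, both losses are convex, so clipping a minimizer (possibly infinite) to $V$ gives a minimizer over $V$. Clipping does not affect revenue when $D^{(1)}$ is Lipschitz, because $\rev$ is then constant on $(-\infty,0]$ and on $[1,\infty)$.

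Finally, let $H(x)=\sum_{i}\PP(b_i\le x)$ be the aggregate bid distribution, which \citet{FL21} write as $\sum_i D_i(\beta_i^{-1}(x))$. They assume that $H$ has a $\mu$-Lipschitz inverse $\gamma$. Since $\gamma(H(x))=x$ on $V$, this says that
\begin{equation}\label{eq:inverse}
H(y)-H(x)\ge\frac{y-x}{\mu}\qquad\text{for all }x\le y\text{ in }V.
\end{equation}

\section{A Convexity Approach}\label{sec:main}

In this section, we prove the revenue guarantee for sRCP. Write $\bar L=\max(L,1)$ and $M=\max(n-\lambda,\lambda)$, so that $n\le 2M$.

\begin{theorem}[Revenue Guarantee]\label{thm:main}
Let $0\le\lambda\le n$ and let the noise be $\mathtt{Lap}(0,1/\eps)$. If $D^{(1)}$ is $L$-Lipschitz and $H$ has a $\mu$-Lipschitz inverse, then
\[
|\rev(r)-\rev(p)|\le\bar L\sqrt{\frac{\mu n}{\eps}}\le(6L+8)\sqrt{\frac{\mu M}{\eps}}.
\]
\end{theorem}

\begin{proof}
\emph{The losses are close.} For every real $a$, Jensen's inequality and subadditivity give
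\[
a_+\le\E(a+z)_+\le a_++\E z_+=a_++\frac1{2\eps}.
\]
Hence $\Lambda\le\Ls\le\Lambda+n/(2\eps)$. As $r$ minimizes $\Ls$,
\begin{equation}\label{eq:loss}
\Lambda(r)\le\Ls(r)\le\Ls(p)\le\Lambda(p)+\frac{n}{2\eps}.
\end{equation}

\emph{The prices are close.} The right derivative of $\Lambda$ is $\lambda-\sum_i\PP(b_i>x)=H(x)-(n-\lambda)$. So by~\eqref{eq:inverse}, the function $\Lambda(x)-(x-p)^2/(2\mu)$ is convex on $V$. It has the same one-sided derivatives at $p$ as $\Lambda$, so it too is minimized over $V$ at $p$. Evaluating it at $r$ and using~\eqref{eq:loss},
\[
\frac{(r-p)^2}{2\mu}\le\Lambda(r)-\Lambda(p)\le\frac{n}{2\eps},
\qquad\text{that is,}\qquad |r-p|\le\sqrt{\frac{\mu n}{\eps}}.
\]

\emph{The revenues are close.} Raising the reserve from $x$ to $y$ adds at most $y-x$ to the payment, and lowers it only by cancelling the sale:
\[
-v^{(1)}\cdot\1\{x\le v^{(1)}<y\}\le\pi(y)-\pi(x)\le y-x.
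\]
The left side has expectation at least $-L(y-x)$. Therefore
\begin{equation}\label{eq:lip}
|\rev(y)-\rev(x)|\le\bar L\,|y-x|\qquad\text{for all }x,y,
\end{equation}
and the theorem follows.
\end{proof}

\noindent\textbf{Remark.}
Theorem~4.2 of \citet{FL21} also assumes that $\sum_i\E F(-b_i)\ge n-\lambda$. This is the case $r=0$, while their proof uses the first-order equation from the opposite case. Theorem~\ref{thm:main} covers both. Our last step also replaces their closed formula for revenue (Lemma~A.1 there), which is incorrect as printed: it gives $\rev(1)=\E[v^{(2)}]$ instead of $0$. The Laplace distribution entered only through $\E z=0$ and $\E z_+$, so the same proof gives the bound $\bar L\sqrt{\mu n\,\E|z|}$ for any zero-mean noise.

\medskip
If the bids fill only a subinterval of $V$, then $H$ is not invertible on $V$, but it may have a Lipschitz right inverse $\gamma:[0,n]\to V$. The original proof, with its choice of $\delta$, evaluates $\gamma$ at $n-\lambda+(n-\lambda)/s$ and $n-\lambda-\lambda/s$, where $s=\sqrt{\mu\eps M}$. These points lie in $[0,n]$ exactly when
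\begin{equation}\label{eq:range}
h:=\sqrt{\frac{M}{\mu\eps}}\le\min(\lambda,n-\lambda).
\end{equation}
Inequality~\eqref{eq:loss} handles this whole range as well. Appendix~\ref{app:examples} shows that some restriction is necessary.

\begin{proposition}\label{prop:partial}
In Theorem~\ref{thm:main}, assume about $H$ only that $H(\gamma(u))=u$ for some $\mu$-Lipschitz $\gamma:[0,n]\to V$, and take $p=\gamma(n-\lambda)$. If~\eqref{eq:range} holds, then $|\rev(r)-\rev(p)|\le2\bar L\sqrt{\mu M/\eps}$.
\end{proposition}

\begin{proof}
The slope of $\Lambda$ equals $\pm h$ at $\gamma(n-\lambda\pm h)$, and these two points are within $\mu h$ of $p$. By convexity and~\eqref{eq:loss},
\[
h\,(|r-p|-\mu h)\le\Lambda(r)-\Lambda(p)\le M/\eps=\mu h^2.
\]
Thus $|r-p|\le2\mu h$, and~\eqref{eq:lip} applies.
\end{proof}

\section{The Remaining Guarantees}\label{sec:rest}

In this section, we recover Theorems~3.2, 3.3 and~4.3 of \citet{FL21}. The proofs are in Appendix~\ref{app:rest}. We begin with the revenue of DP-RCP, where $\bar L$ replaces the original constant $3L+4$.

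\begin{theorem}[Revenue Guarantee]\label{thm:dp}
Let $z\sim\mathtt{Lap}(0,1/\eps)$ and $0<\delta<1$. If $D^{(1)}$ is $L$-Lipschitz, then $\rev((p+z)_+)\ge\rev(p)-\bar L\ln(1/\delta)/\eps$ with probability at least $1-\delta$.
\end{theorem}

We next turn to incentives. Suppose that bidder $i$ bids $\alpha v_i$ in stage 1 while the others are truthful. Let $p^*(\alpha)$ and $r^*(\alpha)$ minimize the resulting losses $\Lambda$ and $\Ls$ over $[0,\infty)$, and let $u_i(\alpha)$ be her expected utility in stage 2. Let $G_i$ be the distribution function of $m_i=\max_{j\ne i}v_j$, with $m_i=0$ if $n=1$, and assume that $W_i=\E[v_iG_i(v_i)]$ is positive. The incentive compatibility metric of \citet{DLMZ20} is
\[
\mathtt{DIC}_i=1+\lim_{\theta\to0}\frac{u_i(1+\theta)-u_i(1-\theta)}{2\theta\,W_i}.
\]
The original statements leave differentiability implicit, so we spell out sufficient conditions.

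\begin{theorem}[IC-metric]\label{thm:ic}
Let each $D_j$ be continuous, and let $F$ have a density $f$.
\begin{enumerate}
\item[(a)] If $p^*$ has derivative $\eta$ at $1$, then for DP-RCP,
\[
\mathtt{DIC}_i=1-\frac{\eta}{W_i}\,\E\left[\int_0^{v_i}G_i(t)f(t-p^*(1))\,dt\right].
\]
\item[(b)] If $r^*$ has one-sided derivatives at $1$ with average $\zeta$, then for sRCP,
\[
\mathtt{DIC}_i=1-\frac{\zeta}{W_i}\,G_i(r^*(1))\bigl(1-D_i(r^*(1))\bigr).
\]
\item[(c)] If $\lambda>0$, $\E|z|<\infty$, and $f$ is continuous and positive, then the derivatives in (b) exist and
\[
\zeta=c\cdot\frac{\E[v_if(r^*(1)-v_i)]}{\sum_j\E[f(r^*(1)-v_j)]}.
\]
Here $c$ is $1$, $1/2$ or $0$ according as $\kappa=\sum_j\E F(-v_j)$ is less than, equal to or greater than $n-\lambda$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.}
In \citet[Theorem~4.3]{FL21}, the numerator of $\zeta$ is summed over all bidders. That is the sensitivity when all bidders scale their bids together. For the unilateral deviation that defines $r^*$, only the $i$th term appears. The two formulas agree when $n=1$.

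\section{Conclusion}

The revenue guarantee for the smoothing mechanism follows from the stability of the minimizer of a strongly convex loss. Comparing losses removes the need to locate the smoothed price or to control the tails of the noise. It also shows that, for zero-mean noise, the first absolute moment is all that the guarantee requires.

\appendix

\section{A Right Inverse Alone Does Not Suffice}\label{app:examples}

We show that~\eqref{eq:FL} can fail if $\gamma$ is only a right inverse and~\eqref{eq:range} is dropped, for either direction of the side condition. Take two bidders with uniform values. Then $D^{(1)}$ and $D^{(2)}$ are $2$-Lipschitz, and $\rev(x)=\frac13+x^2-\frac43x^3$ on $V$. Under Laplace noise, the derivative $\Ls'(x)=\lambda-\sum_i\PP(b_i+z_i>x)$ is strictly increasing. Both examples have $\mu=1/4$, so~\eqref{eq:FL} tends to $0$ as $\eps\to\infty$.

First let $\beta_i(v)=(1+v)/2$, so that $\gamma(u)=1/2+u/4$, and set $\lambda=\sum_i\PP(b_i+z_i>0)$. Then $r=0$ and $\sum_i\E F(-b_i)=n-\lambda$. As $\eps\to\infty$, we have $\lambda\to2$ and $p\to1/2$. Hence $\rev(p)-\rev(r)\to1/12$.

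Next let $\beta_i(v)=v/2$, so that $\gamma(u)=u/4$, and set $\lambda=\sum_i\PP(b_i+z_i>1)$. Then $r=1$ and $\sum_i\E F(-b_i)<n-\lambda$. As $\eps\to\infty$, we have $\lambda\to0$ and $p\to1/2$. Hence $\rev(p)-\rev(r)\to5/12$.

\section{Missing Proofs from Section~\ref{sec:rest}}\label{app:rest}

\subsection{Proof of Theorem~\ref{thm:dp}}

\begin{proof}
As in \citet{FL21}, we have $|(p+z)_+-p|\le|z|$ and $\PP(|z|>\ln(1/\delta)/\eps)=\delta$. Now apply~\eqref{eq:lip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ic}}

\begin{proof}
We use the familiar representation of utility as an integral of the allocation. At reserve $x$, bidder $i$'s utility $(v_i-\max(m_i,x))_+$ is the length of the set $\{t\ge x: m_i\le t<v_i\}$. Its expectation is therefore
\[
\int_x^\infty w(t)\,dt,\qquad\text{where } w(t)=G_i(t)(1-D_i(t)).
\]

(a) Averaging over the noise gives $u_i(\alpha)=\int_0^1w(t)F(t-p^*(\alpha))\,dt$. The function $x\mapsto-\int_0^1w(t)f(t-x)\,dt$ is continuous, since $w$ is bounded and $f$ is integrable. By Fubini's theorem it is the derivative of $x\mapsto\int_0^1w(t)F(t-x)\,dt$. Thus
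\[
u_i'(1)=-\eta\int_0^1w(t)f(t-p^*(1))\,dt.
\]
Writing $1-D_i(t)=\E[\1\{t<v_i\}]$ gives the stated form.

(b) Here $u_i(\alpha)=\int_{r^*(\alpha)}^\infty w(t)\,dt$, and $w$ is continuous on $[0,\infty)$. By the chain rule, the one-sided derivatives of $u_i$ at $1$ have average $-\zeta\,w(r^*(1))$.

(c) The derivative of the smoothed loss in $x$ is
\[
\E F(x-\alpha v_i)+\sum_{j\ne i}\E F(x-v_j)-(n-\lambda).
\]
If $\lambda=n$, this is positive, so $r^*\equiv0$ and $\kappa>n-\lambda$, as claimed. Otherwise it has a unique real zero $x(\alpha)$, and the implicit function theorem gives
\[
x'(1)=\frac{\E[v_if(x(1)-v_i)]}{\sum_j\E[f(x(1)-v_j)]}.
\]
The three cases follow because $r^*(\alpha)=x(\alpha)_+$ and $x(1)$ has the sign of $n-\lambda-\kappa$.
\end{proof}

\end{document}
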